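\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{Optimum Open-Loop Tie-Breaking for Age of Information Differentiation between Two Sources with Random Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a non-preemptive, work-conserving server shared by two Poisson sources, each with a one-packet buffer for its newest update. Decisions arise only at ties, when a service ends and both buffers are full. We ask which open-loop sequence of tie decisions is best, where open-loop means independent of the traffic. For all finite arrival rates and all positive service times with finite second moments, we prove that the weighted average Age of Information (AoI) is minimized in this class by a periodic pattern from an explicit list, with at most two runs per source in a period. Unlike at infinite load, the optimum need not be evenly spaced: there are instances with exponential service times in which every evenly spaced pattern loses more than 5\%. For average Peak AoI (PAoI), evenly spaced patterns are the worst patterns of their frequency for both sources, and the open-loop infimum is given by time-sharing between the two strict priority rules. For both metrics, breaking ties with a non-degenerate coin is strictly suboptimal.
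\end{abstract}

\section{Introduction}
A remote monitor is useful only if what it knows about its sources is recent. The Age of Information (AoI) of a source is the time since the generation of its newest delivered packet, and the Peak AoI (PAoI) is the value of the AoI just before a delivery \cite{survey}. When sources of unequal importance share a server, the scheduler determines how freshness is divided among them.

Akar and Karasan \cite{AK} studied this problem for two Poisson sources and a work-conserving server with Single-Buffer Per-Source Queueing (SBPSQ). Such a server has a choice only at a \emph{tie}, that is, a service completion at which both buffers are full. They analyzed the scheduler that settles ties by independent coin flips. They also proposed a bucket scheduler which, in heavy traffic, replaces the coin by an evenly spaced sequence. Even spacing was later proved to be optimum among cyclic schedules when both arrival rates are infinite \cite{GAU}.

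In this paper, we keep the arrival rates finite and ask what should replace the coin: \emph{among all sequences of tie decisions chosen independently of the traffic, which is best?} We call these schedulers open-loop. Finite load introduces a new effect. A packet that is served after many lost ties tends to be stale on delivery, so it should be superseded soon. This rewards alternating long and short gaps, and it can outweigh the benefit of even spacing.

Our contributions are listed below. The first three hold for all finite arrival rates and all positive service times with finite second moments.
\begin{itemize}
\item We obtain exact expressions for the average AoI and PAoI of every periodic tie-breaking pattern.
\item We prove that the weighted average AoI is minimized over all open-loop schedulers by a strict priority rule, a pattern $1^m2^k$, or a pattern $ij^kij^l$ with $\{i,j\}=\{1,2\}$ and $k<l$, where $l=k+1$ or $k\le2$ (Theorem~\ref{thm:aoi}). Every non-degenerate coin is strictly worse.
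\item We prove that, at any given tie frequencies, even spacing \emph{maximizes} the average PAoI of both sources. The open-loop infimum is given by time-sharing between the two priority rules, and non-degenerate coins lie strictly in between (Theorem~\ref{thm:paoi}).
\item We show that every evenly spaced pattern can be suboptimal for AoI, even with identical exponential service times. With unequal service rates the loss can exceed 5\% (Theorem~\ref{thm:gap}).
\end{itemize}
We do not claim optimality against schedulers that react to the traffic. At finite load these include the bucket scheduler of \cite{AK}, whose counters also move between ties.

Section~\ref{s2} reviews related work, and Section~\ref{s3} develops the analytical model. Section~\ref{s4} derives the optimum schedulers. Section~\ref{s5} treats the regime in which one source is saturated, on which the examples of Section~\ref{s6} are based. Section~\ref{s7} concludes.

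\section{Related Work}\label{s2}
\subsection{Queueing Models and Scheduling with Random Arrivals}
The reference \cite{AK} obtains the AoI and PAoI distributions under coin flipping with exponential service times, and optimizes the coin numerically. Exact models of per-source queueing with more sources are given in \cite{GA}, and PAoI under static priorities is analyzed in \cite{XG}. The authors of \cite{XHG} show in a vacation model that a policy with smaller PAoI may have larger AoI. Holding a packet for a fixed time before serving it is studied in \cite{ZOS}. Randomized multi-source schedulers that may idle are given approximation guarantees in \cite{KM,SV}.

\subsection{Open-loop Scheduling}
The closest work is \cite{GAU}, which treats generate-at-will sources, i.e., infinite arrival rates. For two sources, it proves that even spacing minimizes both average ages at given frequencies, and that some pattern $12^k$ or $21^k$ is optimum among cyclic schedules. In that model, the order of the gaps does not affect the average AoI, and the average PAoI depends only on the frequencies. We show that all four statements fail in general at finite load. The reference \cite{LUA} adds packet drops to the generate-at-will model and again arrives at evenly spread patterns. Open-loop blocklength schedules, among which constant ones need not be optimum, are studied in \cite{WJ}. We are not aware of earlier work that optimizes the tie-breaking sequence at finite load.

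Evenly spread sequences are classical optima in open-loop queueing control \cite{Hajek,AGH}. The exchange of successors that we use in Section~\ref{s4} is a standard device for Monge-type costs \cite{GG}. The link between order-reversing optimal transitions and cycles of period two is familiar from economic dynamics \cite{BN}. Our contribution is to show that the SBPSQ system has this structure at every finite load.

\section{Open-loop Tie-Breaking}\label{s3}
\subsection{System Model}
Source-$i$, $i=1,2$, generates packets according to a Poisson process of rate $\lambda_i\in(0,\infty)$. Its service times are distributed as $S_i>0$, with mean $s_i$ and finite second moment. All arrival processes and service times are independent. An arrival that finds the server idle is served at once. Otherwise, it enters the buffer $Q_i$ and overwrites any packet there. A packet leaves its buffer when its service starts. Service is non-preemptive, and the server never idles while a packet waits.

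Let $0=\tau_0<\tau_1<\cdots$ be the ties, with arbitrary fixed ages at time $0$. An \emph{open-loop scheduler} is a sequence $u_0,u_1,\ldots$ in $\{1,2\}$, where $u_n$ is the source served at $\tau_n$. The sequence may be random, but it is independent of the arrivals and service times. A \emph{coin} is an i.i.d.\ sequence, and it is non-degenerate if both letters have positive probability. A \emph{pattern} is a finite word $w$, read cyclically and repeated forever. Exponents denote repetition, so $12^3=1222$. The one-letter patterns $1$ and $2$ are the strict priority rules.

A \emph{run} is a maximal string of equal letters. The \emph{gaps} of source-$i$ are the numbers $k_t\ge0$ of other letters between successive occurrences of $i$. A pattern is \emph{evenly spaced} if it is constant, or if one letter occurs only in runs of length one and the run lengths of the other differ by at most one. This includes all balanced periodic words.

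\subsection{Definitions of Average AoI and PAoI}
Let $\Delta^{(i)}(t)$ be the AoI of source-$i$, and let $\omega_1,\omega_2>0$ be weights with unit sum. We define
\begin{align*}
W_{AoI}&=\liminf_{N\to\infty}\sum_{i=1}^2\omega_i\frac{E\int_0^{\tau_N}\Delta^{(i)}(t)\,dt}{E[\tau_N]},\\
W_{PAoI}&=\liminf_{N\to\infty}\sum_{i=1}^2\omega_i\frac{E[\text{sum of the source-$i$ peaks in }(0,\tau_N]]}{E[\text{number of source-$i$ deliveries in }(0,\tau_N]]}.
\end{align*}
For patterns and coins, the ratios converge to the usual long-run averages, denoted by $E[\Delta^{(i)}]$ and $E[\Phi^{(i)}]$.

\subsection{Queueing Model}
We analyze source-1, and the results for source-2 follow by exchanging the labels. Write $\lambda=\lambda_1$, $\nu=\lambda_2$ and $\Lambda=\lambda+\nu$. Let $\alpha_u,\beta_u,\gamma_u,\delta_u$ be the probabilities that a source-$u$ service sees, respectively, no arrivals, only source-2 arrivals, only source-1 arrivals, and arrivals from both sources. All four are positive. Put
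\[
r=\beta_2,\qquad q=\beta_2+\delta_2,\qquad\text{so that }0<r<q<1 .
\]

We call $(\tau_n,\tau_{n+1}]$ \emph{round} $n$. Given $u_n=u$, the evolution of the server and of the buffer occupancies in this round is independent of the past. Each service ends the round with probability at least $\min(\delta_1,\delta_2)$, so the round length has a finite second moment. Let $L_u$ be its mean, and let $L(w)$ be the sum of $L_u$ over the letters of $w$.

Fix a deterministic sequence. Let $x_n$ be the mean age of the packet in $Q_1$ at $\tau_n$, which we call the \emph{waiting packet}. Let $y_n$ be the mean of $\Delta^{(1)}$ just after $\tau_n$, and let $a_n$ be the mean area under $\Delta^{(1)}$ in round $n$. At any time in the round, the monitor holds the packet it held at $\tau_n$, the waiting packet, or a packet generated in the round. Which of these it holds does not depend on the ages at $\tau_n$. Therefore,
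\begin{equation}\label{rec}
\begin{array}{llll}
u_n=1:& x_{n+1}=c_1, & y_{n+1}=g_1x_n+d_1, & a_n=s_1y_n+\sigma_1x_n+e_1,\\[2pt]
u_n=2:& x_{n+1}=rx_n+c_2, & y_{n+1}=qy_n+g_2x_n+d_2, & a_n=(s_2+(1-q)s_1)y_n+\sigma_2x_n+e_2.
\end{array}
\end{equation}
Here, $\sigma_u$ is the mean time in the round for which the monitor holds the waiting packet, and $g_u$ is the probability that it does so at the end of the round. The constants $c_u,d_u,e_u$ are the values obtained when both initial ages are zero. For the second line, note that the initial source-2 service ends in a tie with probability $q$, and is otherwise followed by a source-1 service. The waiting packet remains in $Q_1$ until the next tie with probability $r$. Note also that $g_1\ge\gamma_1+\delta_1>0$. Define
\[
\bar x=\frac{c_2}{1-r},\qquad D=\bar x-c_1,\qquad V=\frac{s_2}{1-q}.
\]
After a letter 1 followed by $k$ letters 2, the waiting packet has mean age
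\begin{equation}\label{xk}
x(k)=\bar x-Dr^k=c_1+D(1-r^k).
\end{equation}

For a pattern $w$, let $A_1(w)$ be the sum of $a_n$ over one period of the periodic solution of \eqref{rec}. Then $E[\Delta^{(1)}]=A_1(w)/L(w)$. In particular,
\[
A_1(1)=\sigma_1c_1+e_1+s_1(g_1c_1+d_1),\qquad A_1(2)=\sigma_2\bar x+e_2+(s_1+V)(g_2\bar x+d_2).
\]

\begin{lemma}\label{lem:area}
If $w$ contains the letter 1 and source-1 has cyclically indexed gaps $k_t$, then
\begin{equation}\label{area}
A_1(w)=\sum_t\Big[f(k_t)+M(1-r^{k_t})(1-q^{k_{t+1}})\Big],
\end{equation}
where $M=g_1VD$ and
\begin{align*}
f(k)&=A_1(1)+kA_1(2)-P(1-q^k)+R(1-r^k),\\
P&=V\Big[\frac{g_2\bar x+d_2}{1-q}+\frac{g_2D}{q-r}-g_1c_1-d_1\Big],\\
R&=D\Big[\sigma_1+g_1s_1-\frac{\sigma_2+g_2s_1}{1-r}+g_2V\Big(\frac1{q-r}-\frac1{1-r}\Big)\Big].
\end{align*}
Moreover, for any sequence that begins with a word $w$, the mean area over the first $|w|$ rounds is $A_1(w)+O(1)$, uniformly in $w$.
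\end{lemma}

\begin{proof}
Let $v(\ell)=s_1+V(1-q^\ell)$, and let $v_n=v(\ell)$ when exactly $\ell$ consecutive letters 2 start at position $n$. Then $v_n=s_1$ if $u_n=1$, and $v_n=s_2+(1-q)s_1+qv_{n+1}$ if $u_n=2$. In both cases, with $u=u_n$, \eqref{rec} gives
\[
a_n=v_ny_n-v_{n+1}y_{n+1}+\sigma_ux_n+e_u+v_{n+1}(g_ux_n+d_u).
\]
The first two terms cancel over a period. The remaining terms of a segment $2^k1$ that is followed by a gap $k'$ add up to
\[
\sum_{m=0}^{k-1}\Big[\sigma_2x(m)+e_2+v(k-1-m)\big(g_2x(m)+d_2\big)\Big]+\sigma_1x(k)+e_1+v(k')\big(g_1x(k)+d_1\big).
\]
Substitute \eqref{xk} and use $\sum_{m<k}r^mq^{k-1-m}=(q^k-r^k)/(q-r)$. Assigning the term $V(g_1c_1+d_1)(1-q^{k'})$ to the next segment gives \eqref{area}.

Since $r,q<1$, the actual and the periodic solutions of \eqref{rec} are bounded uniformly in $w$. Their differences $\tilde x_n,\tilde y_n$ satisfy $|\tilde x_{n+1}|\le r|\tilde x_n|$ and $|\tilde y_{n+1}|\le q|\tilde y_n|+|\tilde x_n|$. They are therefore summable uniformly in $w$, which proves the last claim.
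\end{proof}

\subsection{Signs of the Coefficients}
The optimization rests on two inequalities. The first says that losing a tie increases the mean age of the waiting packet. This needs proof, since the next tie may come many services later and may follow a service of either source.

\begin{lemma}\label{lem:D}
We have $D>0$, and hence $M>0$.
\end{lemma}

\begin{proof}
Let $\psi(s)=\lambda s\e^{-\lambda s}$. For a service of length $s$, let $X$ be the time from its last source-1 arrival to its end. Then
\begin{equation}\label{psi}
E[1-\lambda X;\ \text{a source-1 arrival occurs}]=\int_0^s(1-\lambda x)\lambda\e^{-\lambda x}dx=\psi(s).
\end{equation}
Put $\eta=E[\psi(S_1)]$ and $\eta_u=E[\psi(S_u)(1-\e^{-\nu S_u})]$. Since $\psi(s)<1-\e^{-\lambda s}$, we have $0<\eta_u<\delta_u$.

Let $\phi_u$ be the mean of $1-\lambda X$ at the next tie, starting from the beginning of a source-$u$ service with both buffers empty. Conditioning on the first service gives
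\[
\phi_u=\eta_u+\gamma_u\phi_1+\beta_u\phi_2+\alpha_u(\lambda\phi_1+\nu\phi_2)/\Lambda .
\]
That tie ends a service which sees arrivals from both sources. Thus each $\phi_u$ is a convex combination of $\eta_1/\delta_1$ and $\eta_2/\delta_2$, and lies in $(0,1)$. By \eqref{psi},
\[
\phi:=1-\lambda c_1=\eta+(\alpha_1+\beta_1)\phi_2 .
\]
If $u_n=2$, then $1-\lambda x_{n+1}=[r(1-\lambda x_n)-\eta_2]+\eta_2+(1-q)\phi_1$. The three terms correspond to the first service seeing only source-2 arrivals, arrivals from both sources, and no source-2 arrival. Hence $1-\lambda\bar x=(1-q)\phi_1/(1-r)$, and
\begin{equation}\label{Dform}
\lambda(1-r)D=\delta_2\phi+(1-q)(\phi-\phi_1).
\end{equation}

Set $\zeta=\phi_2-\phi_1$ and $h(s)=\phi_1(1-\e^{-\lambda s})-\psi(s)$. The equations for $\phi_1$, $\phi_2$ and $\phi$ can be rearranged as
\begin{align}
E[(1-\e^{-\nu S_1})h(S_1)]&=(\beta_1+\alpha_1\nu/\Lambda)\zeta,\label{E1}\\
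\eta_2-\delta_2\phi_2&=(\gamma_2+\alpha_2\lambda/\Lambda)\zeta,\label{E2}\\
\phi-\phi_1&=\alpha_1(\lambda/\Lambda)\zeta-E[\e^{-\nu S_1}h(S_1)].\label{E3}
\end{align}
The function $\chi(t)=t/(\e^t-1)$ decreases from 1 to 0 and satisfies $\chi(t)\ge1-t/2$. Choose $s^*$ with $\chi(\lambda s^*)=\phi_1$. Then $h(s)$ has the sign of $s-s^*$, so that for all $s>0$,
\[
\e^{-\nu s}h(s)\le\frac{(1-\e^{-\nu s})h(s)}{\e^{\nu s^*}-1}.
\]
Combining this with \eqref{Dform}, \eqref{E1} and \eqref{E3} yields
\begin{equation}\label{Dlow}
\lambda(1-r)D\ge\delta_2\phi+\hat\zeta(\alpha_1-G),\qquad
\hat\zeta=\frac{(1-q)\lambda\zeta}{\Lambda},\qquad G=\frac{\Lambda\beta_1+\nu\alpha_1}{\lambda(\e^{\nu s^*}-1)}>0 .
\end{equation}
Since $1-q=\alpha_2+\gamma_2$, equation \eqref{E2} implies $-\delta_2\phi_2<\hat\zeta<\delta_2(1-\phi_2)$.

If $\zeta\le0$, the bound in \eqref{Dlow} is at least $\delta_2(\phi-\alpha_1\phi_2)>0$. If $\zeta>0$ and $G\le\alpha_1$, it is at least $\delta_2\phi>0$. In the remaining case, $\zeta>0$ and $G>\alpha_1$, it is at least
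\begin{equation}\label{last}
\delta_2\big[\eta+\beta_1\phi_2+\alpha_1-(1-\phi_2)G\big].
\end{equation}
In this case $1-\phi_2<1-\phi_1\le\lambda s^*/2$, and so
\[
(1-\phi_2)G\le\tfrac12\chi(\nu s^*)\,(\beta_1\lambda/\nu+\beta_1+\alpha_1).
\]
If $\nu\le\lambda$, then $\beta_1\le\beta_1\lambda/\nu\le\eta$, because $1-\e^{-\nu s}\le\nu s$. The right side is then at most $\eta+\alpha_1/2$. If $\nu>\lambda$, then $\chi(\nu s^*)\le\phi_1<\phi_2$, and the right side is at most $\beta_1\phi_2+\alpha_1/2$. Either way, \eqref{last} is positive.
\end{proof}

\begin{lemma}\label{lem:R}
We have $R\ge0$.
\end{lemma}

\begin{proof}
Suppose that the next tie goes to source-1. Then $\sigma_u+g_us_1$ is the mean total time for which the monitor holds the waiting packet when the present tie goes to $u$. Write $H=\sigma_1+g_1s_1$. For $u=2$, the waiting packet is delivered within the round exactly when the first service sees no arrivals. Hence $\sigma_2+g_2s_1=\alpha_2H'$, where only delivery within the round is counted, and $H'$ is the analogue of $H$ for a packet that starts service with both buffers empty.

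Couple the services of the packets that define $H$ and $H'$. The holding times can differ only if this service sees no arrivals. In that event, the first system starts a source-2 service and the second becomes idle. Let $t_2$ and $t_0$ be the mean times from these two states to the next start of a source-1 service. Then $t_0=(1+\nu t_2)/\Lambda$, and $t_2\ge1/\lambda$ because a source-1 arrival is needed. Thus $t_0\le t_2$, and $H'\le H$. Since $\alpha_2\le1-r$, $q<1$ and $D>0$, the formula for $R$ gives $R\ge0$.
\end{proof}

\section{Optimum Open-loop Schedulers}\label{s4}
We now write $r_i,q_i,M_i,A_i$ for the quantities of source-$i$. Put $A=\omega_1A_1+\omega_2A_2$, so that a pattern has $W_{AoI}(w)=A(w)/L(w)$.

\subsection{Weighted Average AoI Minimization}
\begin{theorem}\label{thm:aoi}
In the model of Section~\ref{s3}, the minimum of $W_{AoI}$ over all open-loop schedulers is attained by one of the following patterns:
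\begin{enumerate}
\item[(i)] $1$ or $2$;
\item[(ii)] $1^m2^k$ with $m,k\ge1$;
\item[(iii)] $ij^kij^l$ with $\{i,j\}=\{1,2\}$ and $1\le k<l$, where $l=k+1$ or $k\le2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: two runs per source suffice.} A non-constant pattern is a cyclic sequence of blocks $B=1^m2^k$ with $m,k\ge1$. In \eqref{area}, the product term of a letter vanishes unless that letter forms a run of length one. Consequently,
\begin{equation}\label{blocks}
A(w)=\sum_t\big[F(B_t)+I(B_t,B_{t+1})\big]
\end{equation}
for some function $F$, where, for $B=1^m2^k$ and $B'=1^{m'}2^{k'}$,
\[
I(B,B')=\omega_1M_1\,J_1(k)\,\mathbf 1_{\{m'=1\}}K_1(k')+\omega_2M_2\,\mathbf 1_{\{k=1\}}J_2(m)\,K_2(m'),
\]
with $J_i(k)=1-r_i^k$ and $K_i(k)=1-q_i^k$. Give the junction from $B$ to $B'$ a left rank $a$ and a right rank $b$:
\[
a=\begin{cases}k,&k\ge2,\\2-m,&k=1,\end{cases}\qquad
b=\begin{cases}k',&m'=1,\\2-m',&m'\ge2.\end{cases}
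\]
In terms of the ranks,
\[
I=\omega_1M_1J_1(\max(a,1))K_1(b^+)+\omega_2M_2J_2((2-a)^+)K_2(\max(2-b,1)).
\]
The first term is a product of nondecreasing functions of $a$ and of $b$, and the second is a product of nonincreasing ones. By Lemma~\ref{lem:D}, $M_1,M_2>0$. Therefore,
\[
I(a,b')+I(a',b)\le I(a,b)+I(a',b')\quad\text{whenever }(a-a')(b-b')\ge0 .
\]

Suppose that two distinct junctions have ranks with $(a-a')(b-b')\ge0$. Exchanging their successor blocks splits $w$ into two shorter patterns $w'$ and $w''$ with
\[
A(w')+A(w'')\le A(w),\qquad L(w')+L(w'')=L(w).
\]
One of them is at least as good as $w$. With the labels exchanged, the same operation applies to the junctions at which a run of 1's is followed by a run of 2's. We repeat these operations until neither applies. In the final pattern, for each kind of junction, the left ranks are distinct, the right ranks are distinct, and the two are oppositely ordered.

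If the final pattern contains both $11$ and $22$, then the largest left rank belongs to the unique longest run of 2's. The smallest right rank belongs to the unique longest run of 1's. So the former run is followed by the latter. By symmetry, the latter is followed by the former, and the pattern is $1^m2^k$.

If it does not contain $11$, then all its blocks have the form $12^k$, and the ranks of a junction are the lengths of the two neighboring runs of 2's. The longest run is followed by the shortest, and the shortest by the longest. So there are at most two blocks. The case without $22$ is symmetric.

\emph{Step 2: patterns with two blocks.} Consider $12^k12^l$ with $2\le k\le l$. Write $k=\kappa-z$ and $l=\kappa+z$, and keep $\kappa$ fixed. Then $L$ is fixed. So is $A_2$, since source-2 has the same gaps and no product terms. Put $\xi=\ln(1/q)$ and $\xi'=\ln(q/r)$, with the source-1 subscripts omitted. By \eqref{area}, $A_1/2$ equals a constant plus
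\[
(P-M)q^\kappa\cosh(\xi z)+M(rq)^\kappa\cosh(\xi'z)-(R+M)r^\kappa\cosh((\xi+\xi')z).
\]
For $n\ge1$, the coefficient of $z^{2n}$ has the sign of
\[
\pi_n=(P-M)q^\kappa\Big(\frac{\xi}{\xi+\xi'}\Big)^{2n}+M(rq)^\kappa\Big(\frac{\xi'}{\xi+\xi'}\Big)^{2n}-(R+M)r^\kappa .
\]
If $P\le M$, every $\pi_n$ is negative by Lemma~\ref{lem:R}. If $P>M$, then $\pi_n$ decreases to a negative limit. In both cases, there is an $n_0$ such that $\pi_n<0$ exactly when $n\ge n_0$. The derivative of $A_1$, divided by $z^{2n_0-1}$, is then decreasing on $z>0$. So the derivative can change sign only from positive to negative, and the minimum over the admissible values of $z$ is attained at an extreme one. This means $l-k\le1$ or $k=2$. The case $l=k$ is the pattern $12^k$. Hence every pattern is matched or improved by one in the list (i)--(iii).

\emph{Step 3: attainment and general sequences.} Let $W^*$ be the infimum of $W_{AoI}$ over the list, and let $W_0=\min\{W_{AoI}(1),W_{AoI}(2)\}$. A listed pattern has at most four runs, so \eqref{area} gives $A(w)\ge W_0L(w)-C$ with $C$ independent of $w$. If $W^*=W_0$, a priority rule attains $W^*$. Otherwise, only finitely many listed patterns have cost below $(W^*+W_0)/2$, and one of them attains $W^*$.

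We now have $A(w)\ge W^*L(w)$ for every word $w$. Condition on the first $N$ decisions of any open-loop scheduler and apply the last claim of Lemma~\ref{lem:area}. The weighted mean area up to $\tau_N$ is at least $W^*E[\tau_N]-O(1)$, and so $W_{AoI}\ge W^*$.
\end{proof}

Step 3 also shows that, for a fixed instance, evaluating \eqref{area} on the listed patterns of length $O(1/\epsilon)$ finds a scheduler within $\epsilon$ of the optimum.

\begin{corollary}
Every non-degenerate coin has $W_{AoI}>W^*$.
\end{corollary}

\begin{proof}
The blocks generated by the coin are i.i.d., and every block has positive probability. By \eqref{blocks} and the law of large numbers, the cost of the coin is $E[A(BB')]/E[L(BB')]$ for two independent blocks $B,B'$. If this equals $W^*$, then every pattern $BB'$ is optimum. In particular, $12$, $122$ and $12122$ are all optimum. This is impossible, since \eqref{blocks} gives
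\[
A(12122)=A(12)+A(122)-\omega_1M_1r_1q_1(1-r_1)(1-q_1).\qedhere
\]
\end{proof}

\subsection{Weighted Average PAoI Minimization}
Let $N_{iu}>0$ be the mean number of source-$i$ deliveries in a round whose tie goes to $u$. Let $Z_{iu}$ be the long-run mean sum of source-$i$ peaks per round under the priority rule $u$. For letter frequencies $p=(p_1,p_2)$, define
\[
N_i(p)=p_1N_{i1}+p_2N_{i2},\qquad \Phi_i^0(p)=\frac{p_1Z_{i1}+p_2Z_{i2}}{N_i(p)} .
\]
Thus, $\Phi^0_i(p)$ is the average PAoI obtained by time-sharing between the two priority rules.

\begin{theorem}\label{thm:paoi}
In the model of Section~\ref{s3}, there are constants $b_1,b_2>0$ such that a pattern $w$ with frequencies $p$ has
\begin{equation}\label{peak}
E[\Phi^{(i)}]=\Phi_i^0(p)+\frac{b_i\Gamma_i}{N_i(p)},\qquad \Gamma_i=\frac1{|w|}\sum_t(1-r_i^{k_t}),
\end{equation}
where the sum is over the gaps of source-$i$. Moreover:
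\begin{enumerate}
\item[(a)] Among patterns with given frequencies $p_1,p_2>0$, the evenly spaced ones maximize both $E[\Phi^{(1)}]$ and $E[\Phi^{(2)}]$. For each source, the coin with probabilities $p$ lies strictly between $\Phi_i^0(p)$ and this maximum.
\item[(b)] The infimum of $W_{PAoI}$ over all open-loop schedulers is $\min_p\sum_i\omega_i\Phi_i^0(p)$. It is approached by the patterns $1^m2^k$ as $m+k\to\infty$ with frequencies tending to a minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
A peak is the system time of the previously delivered packet plus the time between the two deliveries. So the sum of the peaks is the elapsed time plus the sum of the system times of the delivered packets, up to boundary terms. The means of these terms are bounded, and they cancel over a period.

Consider source-1. The waiting packet is delivered in round $n$ with probability 1 if $u_n=1$, and with probability $\alpha_2$ if $u_n=2$. The round therefore contributes $x_n$ or $\alpha_2x_n$, respectively, plus a constant that depends only on $u_n$. For a segment $2^k1$, \eqref{xk} gives
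\[
x(k)+\alpha_2\sum_{m<k}x(m)=c_1+k\alpha_2\bar x+b_1(1-r^k),\qquad b_1=\frac{D(\gamma_2+\delta_2)}{1-r}.
\]
By Lemma~\ref{lem:D}, $b_1>0$. The terms that are linear in the letter counts are those of the two priority rules. This proves \eqref{peak}. As in Lemma~\ref{lem:area}, the same expression for the sum of the peaks holds up to $O(1)$ for every prefix of every sequence.

(a) Let $\bar J_i$ be the piecewise linear interpolation of $k\mapsto1-r_i^k$ at the nonnegative integers. It is concave. The mean gap of source-$i$ is $(1-p_i)/p_i$, so Jensen's inequality gives $\Gamma_i\le p_i\bar J_i((1-p_i)/p_i)$. Equality holds when the gaps differ by at most one. In an evenly spaced pattern, this is so for both sources. For the coin, \eqref{peak} holds with $\Gamma_i=p_iE[\bar J_i(K)]$, where $K$ is geometric with mean $(1-p_i)/p_i$. This value is positive. Jensen's inequality is strict for it, because $K$ takes all nonnegative integer values and $\bar J_i$ is not affine.

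(b) Condition on the first $N$ decisions, and let $p^{(N)}$ be their mean frequencies. Since $\Gamma_i\ge0$, the ratio that defines the average PAoI is at least $\Phi_i^0(p^{(N)})-O(1/N)$. This gives the lower bound. For $1^m2^k$, we have $\Gamma_i\le1/(m+k)$, which gives the upper bound.
\end{proof}

The minimization in (b) needs no search. Put $\Theta_i=Z_{i1}N_{i2}-Z_{i2}N_{i1}$. A minimizer is either a priority rule or a solution of $\omega_1\Theta_1N_2(p)^2+\omega_2\Theta_2N_1(p)^2=0$, which has degree at most two in $p_1$. This condition on the throughput ratio $N_1(p)/N_2(p)$ is a finite-load counterpart of the heavy-traffic square-root rule of \cite{AK}.

\section{Heavy-traffic Regime for One Source}\label{s5}
In this section, service times are exponential, $\lambda_1=\lambda$ is finite and $\lambda_2=\infty$. Thus, $Q_2$ always holds a packet of age zero, and source-1 services correspond one-to-one to the letters 1. Put $\theta=1/(1+\lambda s_1)$, and note that now $r=1/(1+\lambda s_2)$.

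Let $T_k$ be the time between the starts of two successive source-1 services with gap $k$. It begins with a source-1 service. If that service sees no source-1 arrival, it continues with the wait for such an arrival and a residual source-2 service. It ends with $k$ further source-2 services. Hence,
\begin{align*}
E[T_k]&=s_1+\theta(\lambda^{-1}+s_2)+ks_2,\\
\tfrac12E[T_k^2]&=s_1^2+\theta^2s_1(\lambda^{-1}+s_2)+\theta(\lambda^{-2}+\lambda^{-1}s_2+s_2^2)+ks_2E[T_0]+\tfrac12k(k+1)s_2^2 .
\end{align*}
The calculation following \eqref{psi} gives $\phi_2=r$ and $\lambda x(k)=1-\theta(1-\theta+r)r^k$.

Crediting each packet to the monitor at the start of its service lowers the average AoI of source-$i$ by exactly $s_i$. Indeed, each service time is independent of the age reduction that its packet brings, and these reductions add up to the elapsed time in the long run. So a pattern containing the letter 1 has
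\begin{equation}\label{sat}
E[\Delta^{(1)}]=s_1+\frac{\sum_t\big(\frac12E[T_{k_t}^2]+x(k_{t-1})E[T_{k_t}]\big)}{\sum_tE[T_{k_t}]},\qquad
E[\Delta^{(2)}]=2s_2+\frac{s_1\sum_t(s_1+z_t)}{\sum_tE[T_{k_t}]} .
\end{equation}
Here, $s_2+z_t$ is the mean time since the last start of a source-2 service, measured when the source-1 service after gap $k_t$ starts. The second formula holds because that service contributes area $s_1(s_2+z_t)+s_1^2$, while each source-2 service contributes $s_2^2$. If $k_t\ge1$, then $z_t=0$. If $k_t=0$, we condition on whether the previous source-1 service saw a source-1 arrival. A source-2 service that sees one has mean $s_2(1+r)$, and so
\begin{equation}\label{z}
z_t=(1-\theta)z_{t-1}+s_1(1-\theta^2)+\theta rs_2 .
\end{equation}
Let $W^\infty(w)$ be the weighted average AoI given by \eqref{sat}, with $W^\infty(2)=\infty$. Let $\mathcal E$ be the set of evenly spaced patterns. The next lemma carries strict comparisons back to finite load.

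\begin{lemma}\label{lem:limit}
Fix exponential service times, $\lambda_1$ and the weights. As $\lambda_2\to\infty$, we have $W_{AoI}(w)\to W^\infty(w)$ for each pattern containing the letter 1, and
$\liminf\,\inf_{\mathcal E}W_{AoI}\ge\inf_{\mathcal E}W^\infty$.
\end{lemma}

\begin{proof}
A round has the same services as its saturated counterpart whenever each of them sees a source-2 arrival. This event has probability tending to one. The ages of waiting source-2 packets tend to zero, and round lengths have uniformly bounded third moments. So $L_u$, $N_{iu}$ and the coefficients of \eqref{rec} for both sources converge to their saturated values.

Fix $k_0\ge1$. If all source-1 gaps are at most $k_0$, the source-1 recursion forgets its past within $2(k_0+1)$ steps. The source-2 recursion contracts uniformly, since $r_2<q_2=1-\theta<1$. Hence $W_{AoI}\to W^\infty$ uniformly over these patterns.

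Every other evenly spaced pattern has $p_1\le1/k_0$. Its source-1 delivery rate is thus at most $(N_{11}/k_0+N_{12})/\min(s_1,s_2)$, where $N_{11}\to1$ and $N_{12}\to0$. By Jensen's inequality, the average AoI is at least half the mean time between deliveries. The cost of these patterns therefore exceeds any given bound once $k_0$ and $\lambda_2$ are large.
\end{proof}

\section{Numerical Examples}\label{s6}
We work out two examples with $\lambda_2=\infty$. Together with Lemma~\ref{lem:limit}, they prove the following result.

\begin{theorem}\label{thm:gap}
Let the service times be exponential.
\begin{enumerate}
\item[(a)] If $s_1=s_2=1$, $\lambda_1=1/3$, $\omega_2=28\omega_1$, and $\lambda_2$ is finite and large enough, then the pattern $121222$ has smaller $W_{AoI}$ than every evenly spaced pattern.
\item[(b)] There are instances with finite arrival rates for which $\inf_{\mathcal E}W_{AoI}>1.05\,W^*$.
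\end{enumerate}
\end{theorem}

\subsection{Identical Service Times}
For the parameters in (a), we have $\theta=r=3/4$, and \eqref{sat} becomes
\[
\frac{W^\infty}{\omega_1}=63+\frac{\sum_t\big[\frac12(k_t+1)(k_t+2)+28(1+z_t)-3(\frac34)^{k_{t-1}+1}(k_t+4)\big]}{\sum_t(k_t+4)} .
\]
By \eqref{z}, $z_t\ge\mathbf 1_{\{k_t=0\}}$. Let $\Psi$ be the fraction with $z_t$ replaced by this lower bound, which is exact when no gap is zero. The term coupling successive gaps is the product of an increasing function of $k_{t-1}$ and an increasing function of $k_t$. So the splitting in Step 1 of Theorem~\ref{thm:aoi}, with the gaps as ranks, reduces any pattern to two alternating gaps $k,l$, possibly equal, without increasing $\Psi$. It introduces no new gap values, so an evenly spaced pattern reduces to one with $|k-l|\le1$.

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
\toprule
 & $l=0$ & $l=1$ & $l=2$ & $l=3$ & $l=4$\\
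\midrule
$k=0$ & 12 & 7.7778 & 7.2438 & 6.8594 & 6.5960\\
$k=1$ & & 4.5125 & 4.4134 & \textbf{4.3701} & 4.3800\\
$k=2$ & & & 4.4010 & 4.4189 & 4.4717\\
$k=3$ & & & & 4.4794 & 4.5615\\
$k=4$ & & & & & 4.6631\\
\bottomrule
\end{tabular}
\caption{The value of $\Psi$ for alternating gaps $k$ and $l$.}\label{tab}
\end{table}

For $c\le4.4$, raising $l$ by one changes the numerator of $\Psi$ minus $c$ times its denominator by
\[
l+2+(\tfrac34)^{l+2}(k+4)-3(\tfrac34)^{k+1}-c .
\]
This is positive for all $k\ge0$ and $l\ge4$. Thus, to prove $\Psi\ge c$, we may replace each gap larger than 4 by 4. Table~\ref{tab} now shows that every evenly spaced pattern has $\Psi\ge4.4$. The minimum over all patterns is $4.3701\ldots$, and it is attained by the gaps $(1,3)$, that is, by $121222$. This proves (a).

The patterns $122$ and $121222$ have the same frequencies, which allows two direct comparisons.
\begin{itemize}
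\item They give source-2 the same average AoI. For source-1, they give $6.734$ and $6.703$, respectively, and the coin with $p_1=1/3$ gives $7$.
\item The average PAoI of source-1 is $8.734$ for $122$, $8.682$ for $121222$, and $8.5$ for this coin. So the uneven pattern improves on the even one in both metrics.
\end{itemize}

\subsection{Unequal Service Times}
Let $\lambda=1$, $s_1=\epsilon$, $s_2=\epsilon^3$ and $\omega_2/\omega_1=3/\epsilon^2$, and let $\epsilon\to0$. Put $\kappa=ks_2$. Uniformly for bounded $\kappa$,
\[
E[T_k]=1+\kappa+o(1),\qquad \tfrac12E[T_k^2]=1+\kappa+\tfrac12\kappa^2+o(1),\qquad x(k)=1-\e^{-\kappa}+o(1).
\]
An evenly spaced pattern containing the letter 1 has all its source-1 gaps in $\{k,k+1\}$ for some $k\ge0$. If $\kappa\ge8$, then $E[\Delta^{(1)}]\ge\kappa/2\ge4$. Otherwise, \eqref{sat} and $z_t\ge0$ give
\[
\frac{W^\infty}{\omega_1}\ge U(\kappa)-o(1),\qquad U(\kappa)=\frac{1+\kappa}2+\frac{7}{2(1+\kappa)}+1-\e^{-\kappa}.
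\]
The function $U$ is convex, because $(1+\kappa)^3\e^{-\kappa}\le27\e^{-2}<7$. Moreover, $U(1)>3.382$ and $-0.008<U'(1)<0<U'(1.1)$. It follows that $\min U>3.381$.

Now take the pattern $1212^l$ with $ls_2\to2$. Its two values of $\kappa$ tend to 0 and 2, so that
\[
\frac{W^\infty}{\omega_1}\to\frac{1+5+(1-\e^{-2})+2\cdot3}{1+3}=\frac{13-\e^{-2}}4<3.217 .
\]
Since $3.381/3.217>1.05$, part (b) follows by fixing a small $\epsilon$ and then taking $\lambda_2$ large.

In the same limit, a coin with mean gap $\kappa/s_2$ gives $1+\kappa+3/(1+\kappa)$, whose minimum is $2\sqrt3\approx3.464$. Even spacing thus recovers only about a third of the improvement over the coin that the uneven pattern achieves.

\section{Conclusions}\label{s7}
We characterized optimum open-loop tie-breaking in the two-source SBPSQ system, for all finite Poisson arrival rates and all positive service times with finite second moments. For weighted average AoI, a pattern with at most two runs per source is optimum, and in some instances no evenly spaced pattern is. We do not claim that every pattern listed in Theorem~\ref{thm:aoi} is optimum for some instance. For average PAoI, even spacing is the worst arrangement of given frequencies, and time-sharing between the priority rules gives the infimum. The analysis uses the fact that all ties have the same buffer occupancy, which fails with three or more sources. That case, and age-agnostic schedulers that react to the service history, remain open.

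\begin{thebibliography}{99}
\bibitem{survey} R.~D. Yates, Y. Sun, D.~R. Brown, S.~K. Kaul, E. Modiano, and S. Ulukus. Age of information: An introduction and survey. \emph{IEEE J. Sel. Areas Commun.}, 39(5), 2021.
\bibitem{AK} N. Akar and E. Karasan. Scheduling algorithms for age of information differentiation with random arrivals. arXiv:2110.10992, 2021.
\bibitem{GAU} E.~O. Gamgam, N. Akar, and S. Ulukus. Minimizing age of information with generate at will status updates and age-agnostic cyclic scheduling. arXiv:2311.18791, 2023.
\bibitem{GA} E.~O. Gamgam and N. Akar. Exact analytical model of age of information in multi-source status update systems with per-source queueing. arXiv:2110.15024, 2021.
\bibitem{XG} J. Xu and N. Gautam. Peak age of information in priority queueing systems. arXiv:1906.12278, 2019.
\bibitem{XHG} J. Xu, I.-H. Hou, and N. Gautam. Age of information for single buffer systems with vacation server. arXiv:2004.11847, 2020.
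\bibitem{ZOS} P. Zou, O. Ozel, and S. Subramaniam. Waiting before serving: A companion to packet management in status update systems. arXiv:1901.02873, 2019.
\bibitem{KM} I. Kadota and E. Modiano. Minimizing the age of information in wireless networks with stochastic arrivals. \emph{IEEE Trans. Mobile Comput.}, 20(3), 2021.
\bibitem{SV} K. Saurav and R. Vaze. Scheduling to minimize age of information with multiple sources. arXiv:2204.02953, 2022.
\bibitem{LUA} S. Liyanaarachchi, S. Ulukus, and N. Akar. Minimizing the age of two heterogeneous sources with packet drops via cyclic schedulers. arXiv:2401.12962, 2024.
\bibitem{WJ} M. Wegener and E.~A. Jorswieck. Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules. arXiv:2608.02231, 2026.
\bibitem{Hajek} B. Hajek. Extremal splittings of point processes. \emph{Math. Oper. Res.}, 10(4), 1985.
\bibitem{AGH} E. Altman, B. Gaujal, and A. Hordijk. Balanced sequences and optimal routing. \emph{J. ACM}, 47(4), 2000.
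\bibitem{GG} P.~C. Gilmore and R.~E. Gomory. Sequencing a one state-variable machine: A solvable case of the traveling salesman problem. \emph{Oper. Res.}, 12(5), 1964.
\bibitem{BN} J. Benhabib and K. Nishimura. Competitive equilibrium cycles. \emph{J. Econom. Theory}, 35(2), 1985.
\end{thebibliography}
\end{document}
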